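# Forgetfulness adds complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldsmith and Mundhenk proved that competition between teams in a partially observable stochastic game is complete for $\mathrm{NEXP}^{\mathrm{NP}}$. Without teams and hidden information, backward induction solves a turn-based game of $h$ steps in polynomial time. We ask what happens to this easy case if the opponent is known to have only $m$ states of memory. For $m\ge h$ nothing changes. We show that for every smaller bound, even $m=h-1$, deciding whether one can beat all such opponents is NEXP-complete. With $h$ and $m$ in binary, it is complete for nondeterministic doubly exponential time. For a player who may randomize, the two problems are complete for EXP and 2EXP.

## 1 Introduction

A weak opponent is easier to beat. Is it also easier to find out whether he can be beaten?

Goldsmith and Mundhenk [1] consider two kinds of policies for partially observable stochastic games (POSGs). With history-dependent policies, cooperation is NEXP-complete [2] and competition is $\mathrm{NEXP}^{\mathrm{NP}}$-complete. With stationary policies, cooperation drops to NP. This suggests letting the two kinds meet: one side remembers everything, and the other is stationary or, more generally, has $m$ states of memory. To isolate the effect, we remove the other sources of hardness. There is one agent on each side, only one of them moves at a time, and both see the state.

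It is known that bounding an opponent can make synthesis harder [3]. The closest result we know is due to Raju, Ehlers and Topcu [4]. Their games have no random moves, and their bounded opponent is only partially informed. They prove PSPACE-completeness for a memoryless opponent and PSPACE-hardness for bounded memory, and they note EXP-hardness when the bound is in binary. Chatterjee and Ibsen-Jensen [5] study how much memory good play requires in finite-horizon games.

The case $m=1$ is a form of the stationary uncertainty model for robust Markov decision processes [6]. When the possible environments are listed explicitly, finding the best Markov policy is NP-hard [7], and the problem for general policies is PSPACE-complete even with partial observation [8].

We prove the following, where $h$ is the horizon.

| | deterministic policies | randomized policies |
|---|---|---|
| $h$ unary, $m\ge h$ | in P | in P |
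| $h$ unary, any bound $1\le m\le h-1$ | **NEXP-complete** | **EXP-complete** |
| $h$ binary, $m\ge h$ | in EXP | in EXP |
| $h$ and $m$ binary | **2NEXP-complete** | **2EXP-complete** |

Since $\mathrm P\ne\mathrm{EXP}$, taking a single memory state from the opponent turns a tractable problem into a provably intractable one.

## 2 Definitions and Preliminaries

### 2.1 Games and forgetful opponents

We write $[n]=\{0,\dots,n-1\}$. A *game* $\mathcal M$ is a two-agent POSG in which both agents observe the state, and every state is *owned* by one agent, whose action alone matters there. It consists of

- a finite set $S$ of states, with an initial distribution,
- a finite set $A$ of actions,
- rational transition probabilities $t(s,a,s')$, and
- integer rewards $r(s,a)$, paid by agent 2 to agent 1.

All of these are given as tables. When we list only some actions for a state, the others are copies of a listed one. A run of horizon $h$ is in state $s_j$ at step $j=1,\dots,h$, and the owner of $s_j$ plays $a_j$.

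A *deterministic policy* for agent 1 maps sequences of states to actions. A *randomized policy* is a distribution over deterministic ones. An *$m$-state policy* $\sigma=(\alpha,\mu)$ for agent 2 consists of maps $\alpha:[m]\times S\to A$ and $\mu:[m]\times S\to[m]$. Its memory starts at $z_1=0$. At step $j$ it selects $\alpha(z_j,s_j)$ and sets $z_{j+1}=\mu(z_j,s_j)$. The 1-state policies are the stationary policies of [1]. The *performance* is

$$\mathit{perf}(\mathcal M,\pi,\sigma)=\mathbf E\sum_{j=1}^h r(s_j,a_j).$$

**The forgetful opponent problem:**

> *instance:* a game $\mathcal M$, a horizon $h$ and a memory bound $m$
>
> *query:* is there a deterministic policy $\pi$ with $\mathit{perf}(\mathcal M,\pi,\sigma)>0$ for every $m$-state policy $\sigma$?

The *randomized version* asks for a randomized $\pi$.

Unlike [1], we make the horizon a separate part of the instance and allow an initial distribution. A single initial state can be had by adding one step. Under that convention, our hardness results cover $1\le m\le h-2$.

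### 2.2 Complexity classes

EXP and NEXP are deterministic and nondeterministic time $2^{\mathrm{poly}(n)}$. The classes 2EXP and 2NEXP are their analogues for time $2^{2^{\mathrm{poly}(n)}}$. Alternating polynomial space equals EXP, and alternating exponential space equals 2EXP [9]. All reductions are polynomial-time many-one reductions.

### 2.3 Tilings and pair systems

The reductions in [1, 2] use the fact that a finite automaton can compare two positions in a huge square. The next definition keeps just this feature.

**Definition 2.1** *A* pair system *consists of an alphabet $\Sigma$, a finite set $\Gamma$ of answers, a length $\ell$, and a nonempty list $E$ of constraints. A constraint $e$ consists of a deterministic finite automaton $D_e$ over $\Sigma\times\Sigma$ and weights $c_{e,1},c_{e,2}:\Gamma\to\{-2,\dots,2\}$. For $u,w\in\Sigma^\ell$ we write $u\sim_e w$ if $D_e$ accepts when it reads $u$ and $w$ in parallel.*

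*The system is* solvable *if there are maps $f_1,f_2:\Sigma^\ell\to\Gamma$ such that*

$$c_{e,1}(f_1(u))+c_{e,2}(f_2(w))>0\quad\text{whenever }u\sim_e w. \tag{1}$$

*It is* fractionally solvable *if some distribution over pairs $(f_1,f_2)$ satisfies each inequality (1) in expectation.*

We use the following form of the translation of computations into tilings [10, Theorem 6.1.2]. Take a nondeterministic one-tape machine in the normal form used there, which is no loss of generality. There are a finite tile set, horizontal and vertical compatibility relations, and a linear-time map from inputs $x$ to tile sequences $a_0\dots a_{n-1}$ with this property. Whenever $N$ exceeds the machine's time and space on $x$ by at least 2, the machine accepts $x$ if and only if the $N\times N$ torus has a tiling whose first row begins with $a_0\dots a_{n-1}$.

**Lemma 2.2** *Solvability is NEXP-hard for unary $\ell$ and 2NEXP-hard for binary $\ell$. Fractional solvability is EXP-hard for unary $\ell$ and 2EXP-hard for binary $\ell$.*

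**Proof** The length $\ell$ will be polynomial in the input length in the unary case and exponential in the binary case. The automata do not depend on $\ell$.

For solvability, let $\Gamma$ be the tile set and $\Sigma=\{0,1\}^2$. A word encodes a cell of the torus of side $2^\ell$, least significant bits first. The relations "same cell", "right neighbour" and "lower neighbour" have automata of constant size. For each relation and each pair $(a,a')$ of tiles forbidden for it, add a constraint. Its first weight is 0 on $a$, its second weight is 0 on $a'$, and all other weights are 1. For "same cell", the forbidden pairs are those with $a\ne a'$.

For each $i<n$, add a constraint that relates the cell $(0,i)$ to itself. Its first weight is 1 on $a_i$, and all other weights are 0. Then $(f_1,f_2)$ is a solution exactly if $f_1=f_2$ is a tiling with the prescribed beginning.

For fractional solvability, we express a computation by linear inequalities, as in the P-hardness proof for linear programming [11]. Take an alternating machine with binary branching that uses at most $\ell$ cells and fewer than $2^\ell$ steps on the given input. A *position* $C$ is a word of length $\ell$ with one track for a configuration and one for a binary counter $\tau(C)$. The initial position $C_0$ has counter 0. Call $(C',C'',C)$ a *rule* if $\tau(C')=\tau(C'')=\tau(C)+1$ and either

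- $C$ is universal and $C',C''$ hold its two successors, or
- $C$ is existential and $C'=C''$ holds a successor of it.

The *winning* positions form the least set that contains the accepting positions, and contains $C$ whenever it contains $C'$ and $C''$ for some rule $(C',C'',C)$. The input is accepted if and only if $C_0$ is winning.

Let the words of the pair system be pairs of positions, and let $\Gamma=\{-1,1\}^2$. Write $(Y_1(C',C''),Y_2(C',C''))$ for the expectation of $f_1(C',C'')$. Write $Z(C)$ for the expected first coordinate of $f_2(C,C)$. Independent choices realize any values of these quantities in $[-1,1]$. We require

$$\begin{aligned}
&Z(C_0)<0,\qquad Z(C)>0 &&\text{for accepting }C,\\
&Y_1(C',C'')>Z(C'),\qquad Y_2(C',C'')>Z(C'') &&\text{for all }C',C'',\\
&Z(C)>Y_1(C',C'')+Y_2(C',C'') &&\text{for all rules }(C',C'',C).
\end{aligned}$$

These are five constraints of the form (1), with automata of polynomial size. By induction, they force $Z(C)>0$ for every winning $C$. So they cannot be met if $C_0$ is winning.

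Suppose $C_0$ is not winning. Put $\beta(C)=4^{-\tau(C)-1}$ and $\delta=4^{-2^\ell-1}$, so that $4\delta\le\beta(C)\le\frac14$. Let $Z(C)=\beta(C)$ for winning $C$, and $Z(C)=\beta(C)-\frac12$ otherwise. Let $Y_1(C',C'')=Z(C')+\delta$ and $Y_2(C',C'')=Z(C'')+\delta$. The first two lines hold. In a rule, $\beta(C)>\beta(C')+\beta(C'')+2\delta$, and if $C$ is not winning, then one of $C',C''$ is not winning either. So the third line holds too.

The system is therefore fractionally solvable exactly if the input is rejected. Both EXP and 2EXP are closed under complement. $\square$

## 3 Results

An opponent who can count the steps needs no other memory.

**Theorem 3.1** *For $m\ge h$, both versions of the forgetful opponent problem can be decided in time polynomial in $|\mathcal M|$ and $h$.*

**Proof** Backward induction computes the value of the unrestricted game. It also gives both agents optimal deterministic policies that depend only on the state and the step. Agent 2 can implement his with $z_j=j-1$. Hence the instance is positive if and only if the value is positive. $\square$

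**Lemma 3.2** *The forgetful opponent problem is in NEXP for unary $h$ and in 2NEXP for binary $h$. The randomized version is in EXP and 2EXP, respectively.*

**Proof** We may assume $m<h$. There are at most $(m|A|)^{m|S|}$ policies $\sigma$, and each performance is a sum over at most $|S|^h$ trajectories. So a deterministic $\pi$ can be guessed and checked in time $2^{\mathrm{poly}(|\mathcal M|+h)}$.

For randomized policies we use the sequence form [12]. Give agent 1 a dummy action in the states she does not own. For each sequence $\eta$ of at most $h$ states and own actions, take a variable $y(\eta)\ge0$. Require $y(\text{empty sequence})=1$ and $\sum_a y(\eta sa)=y(\eta)$. The solutions describe exactly the randomized policies, and for fixed $\sigma$ the performance is linear in $y$. Maximizing the least performance is thus a linear program of size $2^{\mathrm{poly}(|\mathcal M|+h)}$. $\square$

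For hardness, we want to use the opponent's policy as a hidden table that the process can read more than once. The difficulty is that he sees the whole state. To get the same answer twice, the process must ask in the very same state, and there it cannot remember why it asked. We will leave this remembering to agent 1, and check her honesty by the time at which she arrives. The process has no clock either, so we first build one from the horizon.

A *refereed game* $\mathcal G$ has deterministic transitions, a horizon $h$, and a list of start states, one of which is drawn uniformly. It has no rewards. Instead, it has an integer *final payoff* $\rho:S\to[-R,R]$ that vanishes on start states.

Each pair $(s,a)$ also has a *schedule*. This is a list of conditions of the form "$j\bmod p\in F$", with $p$ in unary. Playing $a$ in $s$ at step $j$ is *legal* if all the conditions hold. Otherwise it is a *foul* by the owner of $s$. A *play* is a sequence $s_1,a_1,\dots,s_h,a_h,s_{h+1}$, and it continues after a foul.

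**Lemma 3.3** *Given $\mathcal G$ and a positive integer $B$, with $h$ and $B$ in binary, one can compute in polynomial time a game $\mathcal M$ with the following property. Policies for $\mathcal M$ correspond to policies for $\mathcal G$, with the same memory bound. There are a constant $\lambda>0$ and a function $X$ on plays of $\mathcal G$ such that $\mathit{perf}(\mathcal M,\pi,\sigma)=\lambda\,\mathbf E_{\pi,\sigma}X$, where*

1. *$X=\rho(s_{h+1})$ if nobody fouls,*
2. *$X\ge B$ if only agent 2 fouls,*
3. *$X\le-B$ if agent 1 fouls.*

**Proof** Pad the schedules with trivial conditions until all have the same length $\nu\ge1$. Put $\gamma=1-\frac1{2h}$ and $\varepsilon=\frac1{2h\nu}$. Then $\gamma^h\ge\frac12$. Let

$$W(s)=\begin{cases}B+R&\text{if agent 2 owns }s,\\ -(1+2h\nu)(B+R)&\text{if agent 1 owns }s.\end{cases}$$

Suppose that $a$ leads from $s$ to $s'$ in $\mathcal G$. In $\mathcal M$ it does so with probability $\gamma$, and it has the basic reward $\gamma\rho(s')-\rho(s)$.

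Now consider one condition in the schedule of $(s,a)$, with modulus $p$. For an integer $j$, let $\psi(j)=W(s)$ if $j$ violates the condition, and $\psi(j)=0$ otherwise. Add $\psi(h)$ to the reward of $(s,a)$. With probability $\varepsilon$, let $(s,a)$ lead to state 0 of a new cycle with states $0,\dots,p-1$. The cycle offers no choices and is never left. Its state $i$ pays

$$\frac{\psi(h-1-i)-\psi(h-i)}{\varepsilon}.$$

If $(s,a)$ is played at step $j$ and the cycle is entered, then $h-j$ steps are spent in it. Since $\psi$ has period $p$, the rewards of these steps add up to $(\psi(j)-\psi(h))/\varepsilon$. In expectation, the condition therefore contributes exactly $\psi(j)$.

Only behaviour outside the cycles matters, which gives the correspondence of policies. Fix deterministic policies and a start state, and hence a play of $\mathcal G$. Let $\varphi_j$ be the number of conditions violated at its step $j$. With probability $\gamma^{j-1}$, the game $\mathcal M$ still follows this play at step $j$. The expected total reward is thus

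$$\sum_{j=1}^h\gamma^{j-1}\bigl(\gamma\rho(s_{j+1})-\rho(s_j)+W(s_j)\varphi_j\bigr)=\gamma^hX,$$

where

$$X=\rho(s_{h+1})+\sum_{j=1}^h\gamma^{j-1-h}W(s_j)\varphi_j .$$

Each factor $\gamma^{j-1-h}$ lies in $[1,2]$. Properties 1 and 2 follow. The fouls of agent 2 add at most $2h\nu(B+R)$ to $X$, which gives property 3. Finally, multiply all rewards by $2h$ to make them integers. $\square$

Next we describe what the process does with the hidden table. A *program* is a finite acyclic graph with a list of *roots* and three kinds of nodes.

- At a *choice node*, agent 1 selects a successor.
- A *query node* is labelled by a variable $x$, and has one outgoing edge for each value in the finite domain of $x$.
- A *leaf* has an integer payoff and a *continuation*. The continuation may be any node and does not count as an edge.

The program is run for $n$ rounds against a *table* $T$, which gives each variable $x$ a value $T(x,i)$ in each round $i\in[n]$. The first round begins at a uniformly random root. A round ends at a leaf, and the next round begins at its continuation. Only the leaf of the last round pays. Agent 1 sees the nodes visited and the values read. We call her policies in a program *strategies*.

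The program is *winnable* if some strategy has positive expected payoff against every table. A root is *exhaustive* if every run from it avoids choice nodes and reads every variable in every round.

From now on, each argument has two readings. In the first, policies and strategies are deterministic. In the second, they are randomized and "solvable" means fractionally solvable. We describe all translations for deterministic policies and extend them by mixing.

**Lemma 3.4** *From a pair system one can compute in polynomial time each of the following programs. Each is winnable if and only if the system is solvable.*

*(a) For binary $\ell$: a program that runs for $\ell$ rounds and has an exhaustive root.*

*(b) For unary $\ell$: a program that runs for one round and in which every variable labels at most two nodes.*

**Proof** (a) There are variables $x_1,x_2$ with domain $\Sigma$, and $x_3$ with domain $E$. Over the $\ell$ rounds, $x_1$ spells a word $u$ and $x_2$ spells a word $w$. There are three roots.

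For $g=1,2$, the root $\mathsf{ask}_g$ reads $x_g$ and then lets agent 1 either wait or give an answer $a\in\Gamma$. Waiting leads to a leaf with payoff $-2$ and continuation $\mathsf{ask}_g$. After an answer $a$, the program reads the value $e$ of $x_3$ and reaches a leaf with payoff $c_{e,g}(a)$. The continuation of this leaf is another leaf, which has payoff $-2$ and is its own continuation.

The root $\mathsf{compare}$ reads all three variables in every round. Its nodes keep track of the first value $e$ of $x_3$, of whether $x_3$ has changed since, and of the state of $D_e$ on the letters read so far. A leaf pays 0 if $x_3$ has not changed and $D_e$ is in an accepting state. Otherwise it pays 5. This root is exhaustive.

Given a solution, agent 1 waits until the last round and then answers $f_1(u)$ or $f_2(w)$. If $\mathsf{compare}$ pays 5, the three payoffs add up to at least 1. Otherwise $u\sim_e w$, and they add up to the left side of (1).

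Conversely, take a strategy. Until she answers, agent 1 has seen only values of $x_g$ in the run from $\mathsf{ask}_g$. For each word, let $f_g$ be her answer if she gives it in the last round. If she does not, her payoff is $-2$, and we choose the value of $f_g$ arbitrarily. For $u\sim_e w$, consider the table that spells $u$ and $w$ and keeps $x_3=e$. Against it, the three payoffs add up to at most the left side of (1). So a winning strategy yields a solution.

(b) Unroll the program from (a) into one round, using $\ell$ copies of the graph and of each variable. Make all variables Boolean by encoding values in binary, with unused codes decoded arbitrarily. This preserves winnability: agent 1 may ignore everything but the decoded values, and a table may use one fixed code per value.

Let the resulting program have $k$ roots and payoffs in $[-R,R]$. For each query node $v$, introduce new Boolean variables $y_{v,0}$ and $y_{v,1}$, and replace $v$ as follows. Read $y_{v,0}$, and if it is 1, go to the 0-successor of $v$. Otherwise read $y_{v,1}$, and if it is 1, go to the 1-successor. If both are 0, stop with payoff $R$.

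For each old variable $x$, add a root. It scans the variables $y_{v,0}$ of the nodes $v$ labelled $x$ until it finds a 1. If it finds one, it scans their variables $y_{v,1}$ in the same way. It pays $kR+1$ if both scans find a 1, and 0 otherwise. Each new variable now labels exactly two nodes.

Suppose that agent 1 imitates a winning strategy for the old program. If some new root pays $kR+1$, the sum over all roots is positive. Otherwise, give $x$ the value 0 if one of its variables $y_{v,0}$ is 1, and the value 1 if none is. Every run from an old root either follows the old run against this table or stops with payoff $R$. So she wins.

Conversely, encode an old table by setting $y_{v,b}=1$ exactly if the variable of $v$ has value $b$. Against these tables the new roots pay 0, and the old roots give the same information and payoffs as before. So a winning strategy for the new program yields one for the old. $\square$

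We now turn a program $\mathcal P$ with $n$ rounds into a refereed game $\mathcal G(\mathcal P)$. Let $\mathcal P$ have $k$ roots and payoffs in $[-R,R]$, where $R\ge1$. Number its nodes $1,\dots,N$ in topological order. Let $p_1,\dots,p_d$ be the first $d=\lceil\log_2n\rceil$ primes, and put

$$L=d+3,\qquad K=L(N+1),\qquad h=nK.$$

Each node $v$ is a state, and in round $i$ it is *due* at step $iK+Lv$. A *path* consists of fresh states with a single action, and its length is its number of transitions. Actions are always legal unless we say otherwise.

- For each root $v$ there is a start state, with a path that reaches $v$ at step $Lv$.
- A choice node $v$ belongs to agent 1. An edge from $v$ to $v'$ becomes a path of length $L(v'-v)$.
- From a leaf $v$, a path of length $K+1-Lv$ leads to a state $\mathsf{pay}(v)$. From there, a path of length $Lv'-1$ leads to the continuation $v'$. The final payoff of $\mathsf{pay}(v)$ is the payoff of $v$. All other final payoffs are 0.
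- All query nodes labelled $x$ lead in one step to the same state $\mathsf{read}(x)$, where agent 2 chooses a value $b$.
- The play then passes through states $\mathsf{name}(x,b,g)$ for $g=1,\dots,d$. In each of them agent 2 names a residue modulo $p_g$, which does not affect the next state. At step $j$, only the residue of $\lfloor j/K\rfloor$ is legal. This is a condition on $j\bmod Kp_g$.
- Next comes $\mathsf{back}(x,b)$, where agent 1 names a query node $v$ labelled $x$. This is legal only if $j\equiv Lv+d+2\pmod K$. A path of length $L(v'-v)-(d+2)\ge1$ then leads to the $b$-successor $v'$ of $v$.

The construction takes time polynomial in the size of $\mathcal P$ and in $\log n$.

As long as agent 1 has not fouled, she has exactly one legal action at $\mathsf{back}(x,b)$, namely the node she came from. A play in which she does not foul therefore traces a run of $\mathcal P$, visits each node when it is due, and is in the $\mathsf{pay}$ state of the last leaf at step $h+1$. Its states carry exactly the information that she has in the run.

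Thus a strategy yields a policy that never fouls. In the other direction, a policy $\pi$ yields a strategy $\hat\pi$: at a choice node, do what $\pi$ does after the corresponding sequence of states.

The next proof uses up the opponent's memory by making him keep a count. This device goes back to work on repeated games played by automata [13, 14]. Residues modulo primes are used to force large memory in [4].

**Lemma 3.5** *For binary $h$ and $m$, the forgetful opponent problem is 2NEXP-hard, and its randomized version is 2EXP-hard.*

**Proof** Take $\mathcal P$ from Lemma 3.4(a). Apply Lemma 3.3 to $\mathcal G(\mathcal P)$ with $B=kR$, and let $m=n$. By Lemma 2.2, it suffices to show that this instance is positive if and only if $\mathcal P$ is winnable.

Suppose $\mathcal P$ is not winnable, and let $\pi$ be any policy. Choose a table $T$ against which $\hat\pi$ has expected payoff at most 0. Agent 2 stores the round number $i$ and increments it modulo $n$ at each $\mathsf{pay}$ state. He plays $T(x,i)$ at $\mathsf{read}(x)$ and names the residues of $i$. This $n$-state policy never fouls before agent 1 does. So in each play, either $X$ equals the payoff of the run of $\hat\pi$, or agent 1 fouls and $X\le-R$. Hence $\mathbf EX\le0$.

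Now let $\pi$ come from a winning strategy, and let $\sigma=(\alpha,\mu)$ be any $n$-state policy. Since $\pi$ never fouls, $X\ge-R$ in every play. The play from the exhaustive root does not depend on any randomization in $\pi$. If $\sigma$ fouls in this play, then

$$\mathbf EX\ge\frac{B-(k-1)R}{k}>0.$$

Assume that it does not. Let $z(x,i)$ be its memory at the first visit to $\mathsf{read}(x)$ in round $i$ of this play.

**Claim 1** *In every play of $\pi$ and $\sigma$ without fouls, the memory at every visit to $\mathsf{read}(x)$ in round $i$ is $z(x,i)$.*

The memory at $\mathsf{read}(x)$ determines the value $b$. It therefore determines the following $d$ states, the memory in each, and the $d$ residues named. With memory $z(x,i)$, these are the residues of $i$. Since $p_1\cdots p_d\ge n$, the map $i\mapsto z(x,i)$ is injective, and hence a permutation of $[n]$. Any other memory in round $i$ is thus $z(x,i')$ for some $i'\ne i$. It makes agent 2 name the residues of $i'$, and one of these is a foul. This proves the claim.

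Put $T(x,i)=\alpha(z(x,i),\mathsf{read}(x))$. By the claim, each play either traces the run against $T$, or contains a foul by agent 2 and has $X\ge R$. So $\mathbf EX$ is at least the expected payoff against $T$, which is positive. $\square$

**Lemma 3.6** *Let $m(h)$ be computable in time polynomial in $h$, with $1\le m(h)\le h-1$ for $h\ge2$. For unary $h$ and $m=m(h)$, the forgetful opponent problem is NEXP-hard, and its randomized version is EXP-hard.*

**Proof** Take $\mathcal P$ from Lemma 3.4(b) and form $\mathcal G(\mathcal P)$. Here $n=1$, $d=0$ and $h=K$. Let $J_x$ be the set of steps $Lv+1$, where $v$ is a query node labelled $x$. These are the steps at which $\mathsf{read}(x)$ is due. Since $|J_x|\le2$ and $m-1\le h-2$, we can choose

$$I_x\subseteq\{1,\dots,h\}\setminus J_x\quad\text{with}\quad|I_x|=m-1 .$$

For each variable $x$ we modify the game as follows, using conditions with modulus $h$.

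- At $\mathsf{read}(x)$, choosing a value is legal only at the steps in $J_x$.
- For each $j\in I_x$, the state $\mathsf{read}(x)$ gets a new action $\langle j\rangle$. It is legal only at step $j$, and leads to a sink with final payoff 0.
- For each $j\in I_x$ there is a new start state, with a path that reaches $\mathsf{read}(x)$ at step $j$. For $j=1$, the start state is $\mathsf{read}(x)$ itself.
- At $\mathsf{back}(x,b)$, agent 1 may always resign. This leads to a sink with final payoff $-R$.

Let $k'$ be the total number of start states, and apply Lemma 3.3 with $B=k'R$. Again we show that the instance is positive if and only if $\mathcal P$ is winnable.

Suppose $\mathcal P$ is not winnable. Given $\pi$, choose a table $T$ against which $\hat\pi$ has expected payoff at most 0. Let $\alpha(\cdot,\mathsf{read}(x))$ map the $m$ memory states onto the value $T(x,0)$ and the $m-1$ actions $\langle j\rangle$. If $1\in I_x$, let it map 0 to $\langle1\rangle$.

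Every predecessor of $\mathsf{read}(x)$ is a query node or lies on one of the new paths. At a query node, $\mu$ selects the memory that plays $T(x,0)$. On the path for $j$, it selects the memory that plays $\langle j\rangle$. This policy never fouls before agent 1 does. The new start states give $X=0$. From an old start state, either the play traces the run of $\hat\pi$, or agent 1 resigns or fouls and $X\le-R$. Hence $\mathbf EX\le0$.

Now suppose $\mathcal P$ is winnable. Let $\pi$ follow a winning strategy from the old start states, and resign at the first opportunity from the new ones. It never fouls. Let $\sigma=(\alpha,\mu)$ be any $m$-state policy. If $\sigma$ fouls from a new start state, then $\mathbf EX\ge(B-(k'-1)R)/k'>0$.

Otherwise, $\sigma$ plays each of the $m-1$ actions $\langle j\rangle$ at $\mathsf{read}(x)$, because $\langle j\rangle$ is the only legal action there at step $j$. This uses $m-1$ memory states. So the range of $\alpha(\cdot,\mathsf{read}(x))$ contains at most one value of $x$. Call it $T(x,0)$, choosing arbitrarily if there is none.

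The new start states give $X=0$. A play from an old start state either traces the run against $T$, or contains a foul by agent 2 and has $X\ge R$. So $\mathbf EX$ is at least $k/k'$ times the expected payoff against $T$, which is positive. $\square$

In this last reduction, all rewards and all denominators of probabilities are polynomially bounded. The hardness therefore remains when every number is written in unary.

Combining Lemma 3.2 with Lemmas 3.6 and 3.5 gives our main results.

**Theorem 3.7** *Let $h$ be in unary. For $m\ge h$, both versions of the forgetful opponent problem are in P. For every polynomial-time computable bound $m(h)$ with $1\le m(h)\le h-1$, the problem is NEXP-complete and its randomized version is EXP-complete. In particular, this holds for stationary opponents and for opponents with $h-1$ states.*

**Theorem 3.8** *With $h$ and $m$ in binary, the forgetful opponent problem is 2NEXP-complete and its randomized version is 2EXP-complete.*

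## 4 Conclusion

A game can be as hard as decentralized control although it has no teams and no hidden state. It is enough that the opponent is one memory state short of counting the steps. He must then repeat himself somewhere, and deciding whether his repetitions can be exploited is NEXP-complete.

Our opponents are deterministic automata. Allowing a random choice among them changes nothing, but we have not treated automata that toss coins at every step. We also do not know the exact complexity for binary $h$ and $m=h-1$. In the instances of Theorem 3.8, the ratio $h/m$ is polylogarithmic in $h$.
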